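# Limits of Democratic Representations of Typical Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum $\ell_\infty$-norm representations of Gaussian signals exhibit a sharp transition in their peak amplitude, and in experiments very different Parseval frames share one transition curve. This paper bounds how far frame design can improve on random frames. The bounds cover every real or complex $M\times N$ frame with upper frame bound at most one, and assume neither randomness nor incoherence. We let $N\to\infty$ at a fixed ratio $\rho=M/N$. As $\rho\to0$, we determine the optimal peak together with its first-order correction in $\rho$, and show that uniformly random Parseval frames attain it. As $\rho\to1$, we determine the optimal peak up to an additive $o(1)$. In this limit, every frame needs about $2.12$ redundant real dimensions per removed peak, whereas $e\approx2.72$ suffice for random frames. For approximate representations by real Parseval frames, we give an error bound that is sharp to first order in $1-\rho$. Whether random frames are exactly optimal at a fixed redundancy remains open.

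## 1. Introduction

We study the smallest peak that any frame $\mathbf D\in\mathbb F^{M\times N}$, with $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $M<N$, can deliver in the problem

$$(\mathrm P^\varepsilon_\infty)\qquad \text{minimize }\|\mathbf x\|_\infty\quad\text{subject to }\|\mathbf y-\mathbf D\mathbf x\|_2\le\varepsilon$$

when the signal $\mathbf y$ is standard Gaussian. We write $\dot{\mathbf x}$ for a solution and take $\varepsilon=0$ unless stated otherwise.

Studer, Goldstein, Yin, and Baraniuk [1] measured the empirical democracy constant

$$\hat K=\sqrt N\,\|\dot{\mathbf x}\|_\infty/\|\mathbf y\|_2$$

for such signals. They found a sharp transition as a function of $\rho=M/N$, and their curves for subsampled Fourier matrices and equiangular Parseval frames coincide [1, Fig. 2]. This raises the question of whether a sparse, coherent, or otherwise structured frame could do much better.

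### 1.1. Application Example

In tone reservation for OFDM, $N-M$ tones carry no data and are used to cancel peaks. The designer chooses these tones, and could also choose a different unitary modulation. With Gaussian symbols, a bound for all frames limits every such design and every peak-cancellation algorithm at once. Section 5 evaluates our bound at the DVB-T2 reservation ratio used in [1].

### 1.2. What About Worst-Case Signals?

The worst case over all $\mathbf y$ is governed by the theorems of Kashin [2] and Garnaev and Gluskin [3]; see also [4], and [5] for tone reservation. With $\kappa=1-\rho$ small, the best worst-case constant has order $\sqrt{\kappa^{-1}\log(1/\kappa)}$. Typical signals need only order $\sqrt{\log(1/\kappa)}$, so worst-case lower bounds do not address our question.

### 1.3. Relevant Prior Art

For random matrices, sharp thresholds follow from Gaussian comparison and conic geometry [6, 7]; see [8] for peak-limited precoding. These methods analyze a given ensemble and do not exclude better frames.

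Optimizing over all frames amounts to computing an average Kolmogorov width of a Gaussian vector in $\ell_\infty^N$ [9, 10]. The estimates we know in that literature are order estimates, which leave a multiplicative constant undetermined.

An explicit bound for real frames follows by comparing volumes, using the estimate for projections of a cube in [11]. In the notation of Section 2, it reads

$$K_{\rm opt}^2(\rho)\ge\frac{\pi e}{2}(1-\rho)^{(1-\rho)/\rho}.\tag{1}$$

This bound stays finite as $\rho\to1$. As $\rho\to0$ it equals $\frac\pi2(1+\frac12\rho+O(\rho^2))$, and we show that the coefficient $\frac12$ is not sharp. A related optimality question for frames under random erasures is studied in [12].

### 1.4. Contributions

We prove three lower bounds that hold irrespective of the structure of the frame.

- At high redundancy, we identify the optimal constant through first order in $\rho$ (Theorem 1).
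- We bound the redundancy needed for a given peak (Theorem 2). As $\rho\to1$, random frames meet this bound within a factor $1.29$, which determines the optimal constant up to an additive $o(1)$ (Theorem 3).
- For real Parseval frames, we bound the approximation error at a given peak, sharply to first order in $1-\rho$ (Theorem 4).

The main step behind Theorems 2–4 replaces a randomly shifted cube by a box whose sides are points or centered intervals. It rests on the additivity of the Euler characteristic [13], and is distribution-free in the spirit of Wendel's theorem [14]. We combine it with a standard leave-one-out identity, as used in [15], and with conditioning on Gaussian mixtures, as in [16]. Theorem 1 uses the positivity of even powers of inner products, familiar from the Welch bounds [17].

### 1.5. Notation

Let $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. A standard Gaussian scalar $G$ has $\mathbb E|G|^2=1$ and is circularly symmetric in the complex case. We put $\mu=\mathbb E|G|$, so that $\mu^{-2}=\pi/2$ over $\mathbb R$ and $\mu^{-2}=4/\pi$ over $\mathbb C$. Further,

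$$p(t)=\Pr\{|G|>t\},\qquad m_\sigma(t)=\mathbb E\big(\sqrt{1+\sigma}\,|G|-t\big)_+^2,\qquad m(t)=m_0(t).$$

Let $X$ be $|G|$ with an independent random sign, and let $\Lambda_t(r)=\Pr\{|X+r|>t\}$. Throughout, $\kappa=1-\rho$.

### 1.6. Organization of the Paper

Section 2 defines the optimal constant, and Section 3 states the main results. Section 4 treats random frames, Section 5 gives numerical values, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Frames and Typical Democracy Constants

A frame is a matrix of full row rank. Its upper frame bound is $B=\|\mathbf D\|_{2,2}^2$, and it is Parseval if $\mathbf D\mathbf D^H=\mathbf I$. Scaling $\mathbf D$ rescales every representation, so we normalize $B\le1$.

**Definition 1 (Optimal typical constant).** A level $K$ is *achievable* at $\rho\in(0,1)$ if some sequence of frames with $B\le1$, $N\to\infty$, and $M/N\to\rho$ satisfies $\Pr\{\hat K\le K\}\ge1/2$. The infimum of the achievable levels is $K_{\rm opt}(\rho)$.

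We work with the smallest error that permits peak $t$,

$$\Delta_t=\min\{\|\mathbf y-\mathbf D\mathbf x\|_2:\|\mathbf x\|_\infty\le t\}.$$

**Lemma 1 (Reduction to a mean error).** Let $\mathbf D$ have $B\le1$, and let $\mathbf D_0=(\mathbf D\mathbf D^H)^{-1/2}\mathbf D$. If $\mathbb E\Delta_t^2\ge cN$ for the Parseval frame $\mathbf D_0$, then $\Pr\{\|\dot{\mathbf x}\|_\infty\le t\}\le2e^{-cN/2}$ for $\mathbf D$.

*Proof.* Representing $\mathbf y$ by $\mathbf D$ is the same as representing $(\mathbf D\mathbf D^H)^{-1/2}\mathbf y$ by $\mathbf D_0$. The latter signal has covariance at least $\mathbf I$. By Anderson's inequality, increasing the covariance cannot increase the probability of a symmetric convex set. It therefore suffices to treat $\mathbf D_0$.

The function $\Delta_t$ is 1-Lipschitz in $\mathbf y$. The Gaussian Poincaré inequality gives $(\mathbb E\Delta_t)^2\ge cN-1$, and Gaussian concentration gives $\Pr\{\Delta_t=0\}\le e^{-(\mathbb E\Delta_t)^2/2}$. ∎

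Since $\|\mathbf y\|_2^2/N\to\rho$ in probability, a peak $t$ corresponds to the level $K=t/\sqrt\rho$.

## 3. Main Results

### 3.1. High Redundancy

**Theorem 1 (Optimal constant at high redundancy).** As $\rho\to0$,

$$K_{\rm opt}^2(\rho)=\mu^{-2}\Big(1+(\mu^{-2}-1)\rho+o(\rho)\Big).$$

Uniformly random Parseval frames attain this expansion.

Appendix A proves the lower bound and Section 4 the upper bound. The coefficient of $\rho$ is $\pi/2-1$ for real frames and $4/\pi-1$ for complex frames.

### 3.2. Redundancy Required for a Given Peak

The next bound holds in every dimension (see Appendix B for the proof).

**Theorem 2 (Redundancy bound).** Let $t,u>0$. In the complex case, assume also that $t\ge3/2$ and $u\le t-1$. Suppose that

$$\int_0^u(2r-u)\Lambda_t(r)\,dr\le\frac\pi2\,m(t),\tag{2}$$

and put $\psi=u^{-1}\int_0^u\Lambda_t(r)\,dr$. For every $\gamma>0$ there is $c=c(t,u,\gamma)>0$ such that every frame with $B\le1$ and $\beta(N-M)/N\le\psi-\gamma$ satisfies

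$$\Pr\{\|\dot{\mathbf x}\|_\infty\le t\}\le2e^{-cN}.$$

### 3.3. Low Redundancy

Let $U_*\approx2.279$ be the positive root of $U\sinh U-2\cosh U+2=\pi$, and put

$$c_*=\frac{\sinh U_*}{U_*}\approx2.12.$$

**Theorem 3 (Optimal constant at low redundancy).** Let $t=\sqrt\rho\,K_{\rm opt}(\rho)$. As $\kappa\to0$,

$$c_*-o(1)\le\frac{\beta\kappa}{p(t)}\le e+o(1).\tag{3}$$

Hence, for some $c_\kappa\in[c_*,e]$,

$$K_{\rm opt}^2=\begin{cases}2\log\frac1\kappa-\log\big(\pi\log\frac1\kappa\big)+2\log c_\kappa+o(1),&\mathbb F=\mathbb R,\\[3pt] \log\frac1\kappa+\log\frac{c_\kappa}2+o(1),&\mathbb F=\mathbb C.\end{cases}$$

The proof is in Appendix C. An unprocessed Gaussian block has about $Np(t)$ samples above $t$, and the kernel of $\mathbf D$ has real dimension $\beta\kappa N$. The ratio in (3) is thus the number of redundant real dimensions per removed peak. The remaining uncertainty in $K_{\rm opt}$ is $O(1/\sqrt{\log(1/\kappa)})$.

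### 3.4. Approximate Representations

Clipping without redundancy leaves an expected squared error $Nm(t)$, which is $m(t)/p(t)$ per peak. Each additional column can remove at most this amount (see Appendix D for the proof).

**Theorem 4 (Error bound).** For every real Parseval frame and every $t>0$,

$$\mathbb E\Delta_t^2\ge Nm(t)-(N-M)\frac{m(t)}{p(t)}.$$

For fixed $t$ and small fixed $\kappa$, uniformly random real Parseval frames satisfy

$$\Delta_t^2/N\le m(t)\big(1-\kappa/p(t)\big)+O_t(\kappa^2)$$

with probability tending to one as $N\to\infty$.

## 4. Frames that Approach the Bounds

A *Haar frame* is a Parseval frame whose row space is uniformly random and independent of $\mathbf y$. Over $\mathbb R$, the next result is a routine consequence of [6, 7]. Appendix E gives a proof that also covers $\mathbb C$.

**Theorem 5 (Haar frames).** Let $M/N\to\rho\in(0,1)$, $t>0$, and $\bar\varepsilon\ge0$. Suppose that

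$$\sqrt{m_\sigma(t)}<\bar\varepsilon+\sqrt{\sigma\kappa}\quad\text{for some }\sigma>0.\tag{4}$$

Then Haar frames satisfy $\Delta_t\le\bar\varepsilon\sqrt N$ with probability tending to one.

To obtain the upper bound in Theorem 1, note that $m_\sigma(t)\le1+\sigma-2\mu t\sqrt{1+\sigma}+t^2$. Choose $\sqrt{1+\sigma}=\mu t/\rho$. For $\rho<\mu^2$, condition (4) then holds with $\bar\varepsilon=0$ whenever $t^2/\rho>(1-\rho)/(\mu^2-\rho)$. Therefore

$$K_{\rm opt}^2\le\frac{1-\rho}{\mu^2-\rho}=\mu^{-2}\Big(1+(\mu^{-2}-1)\rho+O(\rho^2)\Big).$$

## 5. Numerical Examples

The values below are rounded evaluations of Theorems 2 and 5. No proof depends on them.

### 5.1. Real Frames

| Peak $t$ | $\kappa$ necessary for every frame | $\kappa$ sufficient for Haar frames |
|---|---|---|
| 1 | 0.50 | 0.54 |
| 2 | 0.082 | 0.097 |
| 3 | 0.0052 | 0.0063 |

### 5.2. Application Example: The DVB-T2 Reservation Ratio

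Take $\mathbb F=\mathbb C$ and $\kappa=288/32768$. The pair $(t,u)=(2.16,0.535)$ satisfies (2) and gives $\psi\approx0.0177>2\kappa$. The pair $(t,\sigma)=(2.24,0.25)$ satisfies (4) with $\bar\varepsilon=0$. Thus

$$2.169\le K_{\rm opt}\le2.250.$$

At this ratio, no frame lowers the typical peak of a Haar frame by more than $0.32$ dB. This comparison concerns long blocks, critical sampling, and Gaussian symbols on all unreserved tones.

## 6. Conclusions

For Gaussian signals, random Parseval frames are optimal through first order at high redundancy. At low redundancy, they are optimal up to a vanishing additive error in $K$.

We have not proved that Haar frames are exactly optimal at any fixed $\rho$, and the gap between $c_*$ and $e$ in (3) remains. We conjecture that Haar frames are optimal at every $\rho$, in which case the right constant is $e$.

## Appendix A. Proof of Theorem 1

We prove the lower bound. By Lemma 1 we may take $\mathbf D$ Parseval. For every vector $\mathbf z$,

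$$\Delta_t\|\mathbf z\|_2\ge\Re(\mathbf y^H\mathbf z)-t\|\mathbf D^H\mathbf z\|_1.\tag{A.1}$$

We choose $\mathbf z$ to be a small nonlinear perturbation of $\mathbf y$.

Fix a degree $d\ge3$. Polynomials on $\mathbb F$ are polynomials in the real coordinates, with values in $\mathbb F$ and norm $\|\xi\|^2=\mathbb E|\xi(G)|^2$. Constants $C$ may depend on $d$. All $o(\cdot)$ terms are uniform over frames as $\rho=M/N\to0$.

### A.1. A Scalar Estimate

For a polynomial $\xi$ of degree at most $d$, define

$$R(\xi)=\mathbb E\Big[|G-\xi(G)|-|G|+\Re\big(\overline{\operatorname{sign}G}\,\xi(G)\big)\Big].$$

We claim that $R(\xi)\le C\|\xi\|^2$ and that, for each $\gamma>0$,

$$R(\xi)\le(\mu/2+\gamma)\|\xi\|^2+C_\gamma\|\nabla^2\xi\|^2+C_\gamma\|\xi\|^3.\tag{A.2}$$

We first show that $R(\xi)\le Q(\xi)+o(\|\xi\|^2)$ as $\xi\to0$, for a positive semidefinite quadratic form $Q$.

Over $\mathbb R$, the integrand is $2(\operatorname{sign}(G)\xi(G)-|G|)_+$. On $|G|>1$ it is at most $2|\xi(G)|^3$. On $|G|\le1$ we have $|\xi(G)-\xi(0)|\le C\|\xi\||G|$, and the Gaussian density is at most $\mu/2$. Integrating gives the estimate with $Q(\xi)=\frac\mu2\xi(0)^2$.

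Over $\mathbb C$, the integrand lies between $0$ and $|\xi(G)|^2/(2|G|)$. Dominated convergence and compactness of the unit sphere of polynomials give the estimate with

$$Q(\xi)=\mathbb E\,\frac{\big(\Im(\overline{\operatorname{sign}G}\,\xi(G))\big)^2}{2|G|}.$$

For $\xi(s)=\xi_0+\xi_1s+\xi_2\bar s$, this equals $\frac\mu2|\xi_0|^2+\frac\mu2(\Im\xi_1)^2+\frac\mu4|\xi_2|^2$.

In both fields, $Q(\xi)\le\frac\mu2\|\xi\|^2$ for affine $\xi$. The component of a general $\xi$ orthogonal to the affine functions has norm at most $C\|\nabla^2\xi\|$. This proves both claims near zero. Away from zero they follow from $R(\xi)\le2\|\xi\|$.

### A.2. Construction of the Dual Vector

Let $h$ be the orthogonal projection of $\operatorname{sign}(s)-\mu s$ onto the polynomials of degree at most $d$. Its Hermite components have odd degrees $n\ge3$; call their squared norms $c_n$. We have $c_3>0$, because $\operatorname{sign}(s)$ is not orthogonal to $s^3-3s$ over $\mathbb R$, nor to $s(|s|^2-2)$ over $\mathbb C$. Put $H=\sum_nc_n$, so that $H\uparrow1-\mu^2$ as $d\to\infty$.

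Write the columns of $\mathbf D$ as $\sqrt\rho\,a_i\mathbf u_i$, with $\|\mathbf u_i\|_2=1$, $a_i\ge0$, and $\sum a_i^2=N$. We will construct $\mathbf z$ such that

$$\mathbb E\,\mathbf y^H\mathbf z=M,\qquad\mathbb E\|\mathbf z\|_2^2\le2M,\qquad\sum_ia_i\,\mathbb E|\mathbf u_i^H\mathbf z|\le\mu N\Big(1-\frac{\rho H}{2\mu^2}+o(\rho)\Big).\tag{A.3}$$

If $\sum(a_i-1)^2\ge\rho N$, then $\sum a_i\le N(1-\rho/2)$. Since $H<\mu^2$, the choice $\mathbf z=\mathbf y$ works.

Otherwise, let $\Gamma=\{i:|a_i-1|\le\rho^{1/8}\}$. Then

$$\sum_{i\notin\Gamma}(1+a_i)\le3\rho^{3/4}N,\qquad\sum_{j\in\Gamma}\mathbf u_j\mathbf u_j^H\preceq\frac{1+o(1)}\rho\,\mathbf I.\tag{A.4}$$

From now on, $j$ and $l$ range over $\Gamma$. Define

$$G_i=\mathbf u_i^H\mathbf y,\qquad r_{ij}=\mathbf u_i^H\mathbf u_j,\qquad k_{ij}=\sum_nc_n|r_{ij}|^{n+1},\qquad\theta_j=\frac H{\sum_lk_{jl}}.$$

Since $k_{jj}=H$ and all $k_{jl}\ge0$, we have $\theta_j\le1$. These weights damp columns that are strongly correlated with others. Set

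$$\mathbf w=\frac\rho\mu\sum_j\theta_jh(G_j)\mathbf u_j,\qquad\mathbf z=\mathbf y-\mathbf w,\qquad\xi_i=\mathbf u_i^H\mathbf w.$$

The Hermite covariance formula gives

$$\mathbb E\,h(G_j)\overline{h(G_i)}=\mathbb E\,h(G_j)\overline{\operatorname{sign}G_i}=\sum_nc_n\,r_{ji}|r_{ji}|^{n-1}.$$

Using $2\theta_j\theta_l\le\theta_j^2+\theta_l^2$ in the second line, we obtain

$$\sum_ia_i\,\mathbb E\,\overline{\operatorname{sign}G_i}\,\xi_i=\frac\rho\mu\sum_{i,j}a_i\theta_jk_{ij}\ge(1-o(1))\frac{\rho HN}\mu,\tag{A.5}$$

$$\mathbb E\|\mathbf w\|_2^2=\frac{\rho^2}{\mu^2}\sum_{j,l}\theta_j\theta_lk_{jl}\le\frac{\rho^2HN}{\mu^2}.\tag{A.6}$$

As $h$ has no linear component, the first two requirements of (A.3) follow.

### A.3. Bounding the Remainder

By definition, $\theta_j\sum_l|r_{jl}|^4\le C$. Cauchy–Schwarz and (A.4) then give $\theta_j^2\sum_l|r_{jl}|^3\le C\rho^{-1/2}$. Hence, for every $i$,

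$$S_i:=\sum_{j,l}\theta_j\theta_l|r_{ij}||r_{il}||r_{jl}|^3\le\sum_j\theta_j^2|r_{ij}|^2\sum_l|r_{jl}|^3\le C\rho^{-3/2}.$$

It follows that

$$\mathbb E|\xi_i|^2\le C\rho^2S_i\le C\rho^{1/2},\qquad T_i:=\sum_j\theta_j|r_{ij}|^4\le\sqrt{S_i}\le C\rho^{-3/4}.\tag{A.7}$$

For the second estimate, note that $T_i$ is the inner product of the unit vector $\mathbf u_i\otimes\mathbf u_i\otimes\bar{\mathbf u}_i$ with $\sum_j\theta_j\bar r_{ij}\,\mathbf u_j\otimes\mathbf u_j\otimes\bar{\mathbf u}_j$. We also have $\sum_{i\in\Gamma}T_i\le CN$.

Condition on the component of $\mathbf y$ orthogonal to $\mathbf u_i$, and regard $\xi_i$ as a polynomial in $G_i$. Each of its second partial derivatives has the form

$$\frac\rho\mu\sum_j\theta_j|r_{ij}|^3f_{ij}(G_j),$$

where the $f_{ij}$ are odd polynomials with bounded coefficients. Split this sum according to whether $|r_{ij}|\le\eta:=\rho^{1/16}$.

- By the Poincaré inequality and (A.4), the part with $|r_{ij}|\le\eta$ has second moment at most $C\rho\eta^2T_i$.
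- By the triangle inequality, the other part has second moment at most $C\rho^2\eta^{-2}T_i^2$.

Summing and using (A.7), we get

$$\sum_{i\in\Gamma}\mathbb E\|\nabla^2\xi_i\|^2\le C\rho^{9/8}N.\tag{A.8}$$

Gaussian hypercontractivity gives $\mathbb E|\xi_i|^3\le C(\mathbb E|\xi_i|^2)^{3/2}$, with $C$ depending only on the degree. Thus $\mathbb E\|\xi_i\|^3\le C\rho^{1/4}\mathbb E|\xi_i|^2$. By (A.4) and (A.7), the indices outside $\Gamma$ contribute at most $C\rho^{5/4}N$ to $\sum_ia_i\mathbb ER(\xi_i)$.

On $\Gamma$ we apply (A.2), together with (A.4), (A.6), and (A.8). Since $\gamma$ is arbitrary,

$$\sum_ia_i\,\mathbb ER(\xi_i)\le\frac{\rho HN}{2\mu}+o(\rho N).$$

Combining this with (A.5) and $\sum a_i\le N$ proves (A.3).

### A.4. Conclusion

Take expectations in (A.1) and apply Cauchy–Schwarz. By (A.3), there is a level

$$t=\frac{\sqrt\rho}\mu\Big(1+\frac{\rho H}{2\mu^2}-o(\rho)\Big),$$

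independent of the frame, at which the right side of (A.1) has mean at least $\rho^2M$. Then $\mathbb E\Delta_t^2\ge\rho^4M/2$. Lemma 1 gives $K_{\rm opt}^2\ge\mu^{-2}(1+\rho H/\mu^2-o(\rho))$. Letting $d\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We abbreviate $p=p(t)$, $m=m(t)$, and $\Lambda=\Lambda_t$. By Lemma 1, it suffices to prove $\mathbb E\Delta_t^2\ge cN$ for Parseval frames.

### B.1. Reduction to Real Intervals

Write $\mathbf y=\mathbf D\mathbf g$ with $\mathbf g$ standard Gaussian in $\mathbb F^N$. Then $\Delta_t$ is the distance from $\mathbf g$ to $\ker\mathbf D+\{\mathbf x:\|\mathbf x\|_\infty\le t\}$.

In the real case, put $X_i=g_i$ and $E=\ker\mathbf D$.

In the complex case, write $g_i=X_i\zeta_i$, with independent copies $X_i$ of $X$ and independent uniform phases $\zeta_i$. Condition on the phases. The contraction $\mathbf w\mapsto(\Re(\bar\zeta_iw_i))_i$ maps $\ker\mathbf D$ onto a real subspace $E$ that does not depend on the $X_i$.

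In both cases, $\dim E\le\beta(N-M)$ and

$$\Delta_t\ge\operatorname{dist}\Big(E,\prod_iI_i\Big),\qquad I_i=[X_i-t,X_i+t].$$

### B.2. Re-pairing the Endpoints

**Lemma 2 (Only the endpoint marginals matter).** Let $(I_i)$ and $(I_i')$ each be a family of independent, nonempty, closed random intervals. Suppose that the right endpoint of $I_i'$ is stochastically at least that of $I_i$, and its left endpoint is stochastically at most that of $I_i$. Then every closed convex set $\mathcal C$ meets $\prod I_i'$ with at least the probability with which it meets $\prod I_i$.

*Proof.* Replace one interval at a time, and condition on all the others. Let $J$ be the set of $i$-th coordinates of those points of $\mathcal C$ that satisfy the other constraints. This set is convex.

If $J$ is empty, neither box meets $\mathcal C$. Otherwise, an interval misses $J$ exactly when its right endpoint is below all of $J$ or its left endpoint is above all of $J$. These events are disjoint, and each involves only one endpoint. The replacement increases the probability of neither. ∎

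The density of $X$ is $f(x)=e^{-x^2/2}/\sqrt{2\pi}$ in the real case and $f(x)=|x|e^{-x^2}$ in the complex case. Our assumptions give $\Lambda'(r)=f(t-r)-f(t+r)\ge0$ on $[0,u]$. Draw the intervals $I_i'$ independently from three types:

1. a point $\{b_i\}$, where $b_i$ has sub-probability density $f(t+|b|)$;
2. a centered interval $[-R_i,R_i]$, where $R_i$ has sub-probability density $\Lambda'(r)$ on $[0,u]$;
3. the whole line, with the remaining probability $1-\Lambda(u)$.

Set $b_i=0$ for types 2 and 3. Type 1 has probability $p$, and $\mathbb Eb_i^2=m$.

We check the hypothesis of Lemma 2 for right endpoints; left endpoints follow by symmetry. On $(-\infty,u]$, both right endpoints have density $f(t-x)$. On $(u,\infty)$, the new density is $f(t+x)$, which is at most $f(t-x)$ in the real case.

In the complex case, this density comparison holds up to $x_0=t-1/\sqrt2$. The old mass on $(u,x_0]$ is at least $\frac12(e^{-1/2}-e^{-1})$. This exceeds the entire new mass on $(u,\infty)$, which is $\frac12e^{-(t+u)^2}\le\frac12e^{-9/4}$. Stochastic domination thus holds in both fields.

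Apply Lemma 2 to the Euclidean neighborhoods of $E$. With $\Delta'=\operatorname{dist}(E,\prod I_i')$, we obtain

$$\mathbb E\Delta_t^2\ge\mathbb E\Delta'^2.\tag{B.1}$$

Given type 1, the variable $b_i$ is a mixture of centered Gaussians. Indeed, its density is proportional to

$$e^{-t|b|}e^{-b^2/2}\quad(\text{real}),\qquad(1+|b|/t)\,e^{-2t|b|}e^{-b^2}\quad(\text{complex}).$$

The function $e^{-\sqrt s}$ is a positive mixture of exponentials $e^{-\lambda s}$. So is $(1+\sqrt s)e^{-\sqrt s}=\frac12\int_s^\infty e^{-\sqrt v}\,dv$. The complex case uses a convex combination of these two, since $1/(2t^2)\le1$.

### B.3. A Weighted Least-Squares Dual Vector

Fix $L>1$. Assign the weights $c_i=L$, $c_i=\min\{L,u/R_i-1\}$, and $c_i=0$ to the three types, respectively. Let $\mathbf W=\operatorname{diag}(\sqrt{c_i})$, and let $\mathbf P$ be the orthogonal projector onto $\mathbf WE$. Put

$$\mathbf z=(\mathbf I-\mathbf P)\mathbf W\mathbf b,\qquad\mathbf v=\mathbf W\mathbf z,\qquad q=\mathbb E\|\mathbf z\|_2^2.$$

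Then $\mathbf v\perp E$ and $\langle\mathbf v,\mathbf b\rangle=\|\mathbf z\|_2^2$. Moreover, $\mathbf v$ vanishes on coordinates of type 3. Therefore

$$\sqrt L\,\Delta'\|\mathbf z\|_2\ge\Delta'\|\mathbf v\|_2\ge\|\mathbf z\|_2^2-\sum_{\text{type 2}}R_i\sqrt{c_i}\,|z_i|.\tag{B.2}$$

Integration by parts and (2) give

$$\mathbb E\sum_{\text{type 2}}c_iR_i^2\le N\int_0^ur(u-r)\Lambda'(r)\,dr\le\frac\pi2Nm.$$

Given the types, radii, and mixing variances, $\mathbf z$ is centered Gaussian. The conditional mean of $|z_i|$ is thus $\sqrt{2/\pi}$ times its conditional standard deviation. By Cauchy–Schwarz, the last sum in (B.2) has mean at most $\sqrt{Nmq}$. Taking expectations in (B.2) yields

$$\sqrt{L\,\mathbb E\Delta'^2}\ge\sqrt q-\sqrt{Nm}.\tag{B.3}$$

### B.4. Leaving One Coordinate Out

It remains to bound $q$ from below using only $\dim E$. Define

$$\chi_i=\inf\Big\{\sum_{j\ne i}c_jw_j^2:\mathbf w\in E,\ w_i=1\Big\}\in[0,\infty],\qquad\omega_i=\frac{L\chi_i}{L+\chi_i}\in[0,L].$$

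Both are independent of $I_i'$. For $c_i>0$, the entry $P_{ii}$ is the supremum of $c_iw_i^2/\sum_jc_jw_j^2$ over $E$. Hence

$$P_{ii}=\frac{c_i}{c_i+\chi_i}=\phi_{c_i}(\omega_i),\qquad\phi_c(\omega)=\frac{c(L-\omega)}{cL+(L-c)\omega}.$$

Set $\phi_0=0$, so that $P_{ii}=\phi_{c_i}(\omega_i)$ for all types. Each $\phi_c$ with $0\le c\le L$ is convex and nonincreasing on $[0,L]$. So is $\Phi_L(\omega)=\mathbb E\phi_{c_1}(\omega)$.

Let $\bar\omega=N^{-1}\sum_i\mathbb E\omega_i$. Independence and Jensen's inequality give

$$\psi-\gamma\ge\frac{\mathbb E\operatorname{tr}\mathbf P}N=\frac1N\sum_i\mathbb E\Phi_L(\omega_i)\ge\Phi_L(\bar\omega).\tag{B.4}$$

Averaging over the independent signs of the $b_i$ gives

$$q=\sum_i\mathbb E\big[Lb_i^2(1-P_{ii})\big]=\sum_i\mathbb E[b_i^2\omega_i]=Nm\bar\omega.$$

As $L\to\infty$, dominated convergence shows that

$$\Phi_L(1)\to p+\int_0^u(1-r/u)\Lambda'(r)\,dr=\psi.$$

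Choose $L$ and $\omega_0\in(1,L)$, depending only on $t,u,\gamma$, such that $\Phi_L(\omega_0)>\psi-\gamma$. Then (B.4) forces $\bar\omega>\omega_0$. By (B.1) and (B.3),

$$\mathbb E\Delta_t^2\ge Nm(\sqrt{\omega_0}-1)^2/L.$$

In the complex case this holds for every value of the phases, and hence on average. ∎

## Appendix C. Proof of Theorem 3

As $t\to\infty$, the Gaussian and Rayleigh tails satisfy

$$\frac{p(t+x/(\beta t))}{p(t)}\to e^{-x}\ \text{ locally uniformly in }x,\qquad m(t)\sim\frac{2p(t)}{(\beta t)^2}.$$

In particular, $\Lambda_t(x/(\beta t))/p(t)\to\cosh x$.

For the lower bound, take $u=U/(\beta t)$ with $0<U<U_*$. After division by $p(t)/(\beta t)^2$, the two sides of (2) tend to $U\sinh U-2\cosh U+2$ and $\pi$. The first expression is increasing in $U$. Hence Theorem 2 applies for large $t$, with $\psi\sim p(t)\sinh(U)/U$. Letting $U\uparrow U_*$ gives the lower bound in (3).

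For the upper bound, take $\sigma=2/(\beta t^2)$. Then $t/\sqrt{1+\sigma}=t-(1+o(1))/(\beta t)$, so that

$$\frac{m_\sigma(t)}\sigma=\frac{1+\sigma}\sigma\,m\Big(\frac t{\sqrt{1+\sigma}}\Big)\sim\frac e\beta\,p(t).$$

Theorem 5 gives the upper bound in (3).

The expansions follow from $p(t)\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$ over $\mathbb R$, from $p(t)=e^{-t^2}$ over $\mathbb C$, and from $K_{\rm opt}^2=t^2+o(1)$. ∎

## Appendix D. Proof of Theorem 4

Inequality (B.1) does not use (2), so we may apply it with any $u>0$. Let $\Omega$ be the set of coordinates of type 1. Then $\Delta'$ is at least the distance from $\mathbf b_\Omega$ to the restriction of $E$ to $\Omega$, a subspace of dimension at most $N-M$. Given $\Omega$, the entries of $\mathbf b_\Omega$ are independent and centered, with variance $m/p$. Hence

$$\mathbb E\Delta_t^2\ge\frac mp\big(\mathbb E|\Omega|-(N-M)\big)=Nm-(N-M)\frac mp.$$

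For Haar frames, Gaussian integration by parts gives $m_\sigma(t)=m+p\sigma+O_t(\sigma^2)$. With $\sigma=\kappa m/p^2$,

$$\sqrt{m_\sigma(t)}-\sqrt{\sigma\kappa}=\sqrt m\Big(1-\frac\kappa{2p}\Big)+O_t(\kappa^2).$$

Theorem 5 completes the proof. ∎

## Appendix E. Proof of Theorem 5

Write $\mathbf y=\mathbf D\mathbf g$ and $\varepsilon=\bar\varepsilon\sqrt N$. By the Lagrange duality in [1], it suffices to show that the range of $\mathbf D^H$ meets the closed convex cone

$$\mathcal K=\{\mathbf v:\Re(\mathbf g^H\mathbf v)\ge t\|\mathbf v\|_1+\varepsilon\|\mathbf v\|_2\}$$

only at zero. This range is the intersection of $N-M$ hyperplanes with independent Gaussian normals.

For a closed convex cone with projection $\Pi$, let $\delta=\mathbb E\|\Pi\mathbf x\|_2^2$, where $\mathbf x$ is standard Gaussian. Up to normalization, this is the statistical dimension of [7]. For our cone,

$$\sqrt\sigma\,\|\Pi\mathbf x\|_2\le\Big(\Big[\sum_i(|g_i+\sqrt\sigma x_i|-t)_+^2\Big]^{1/2}-\varepsilon\Big)_+.$$

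By (4) and the law of large numbers, there is $\gamma>0$ such that $\delta\le(\kappa-2\gamma)N$ with probability tending to one over $\mathbf g$.

### E.1. The Effect of One Hyperplane

Consider any closed convex cone with $\delta\ge1$, and an independent Gaussian normal $\mathbf h$. Put

$$\mathbf e=\frac{\Pi\mathbf x}{\|\Pi\mathbf x\|_2},\qquad s=\mathbf e^H\mathbf h,\qquad\alpha=-\frac{\bar s}{\sqrt\delta},\qquad a=\frac{|s|^2}{\sqrt\delta},$$

where $\mathbf e$ is a fixed unit vector if $\Pi\mathbf x=0$. The variable $s$ is standard Gaussian and independent of $\mathbf x$.

Adding $\alpha\mathbf h$ to $\mathbf x$ does not change its inner products with vectors in $\mathbf h^\perp$. Intersecting the cone with $\mathbf h^\perp$ therefore lowers $\delta$ by at least

$$Y=\big(\delta-\mathbb E_{\mathbf x}\|\Pi(\mathbf x+\alpha\mathbf h)\|_2^2\big)_+.$$

Convexity gives $\|\Pi(\mathbf x+\alpha\mathbf h)\|_2^2\ge\|\Pi\mathbf x\|_2^2-2a\|\Pi\mathbf x\|_2$. Hence $\mathbb EY^2\le4\mathbb E|s|^4\le12$.

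To bound $\mathbb EY$, write $\alpha\mathbf h=-a\mathbf e+\alpha\mathbf h_\perp$ with $\mathbf h_\perp\perp\mathbf e$. By Jensen's inequality, replacing $\mathbf h_\perp$ with an independent standard Gaussian $\mathbf h'$ can only increase the expected squared projection. With $\mathbf x'=\mathbf x+\alpha\mathbf h'$,

$$\|\Pi(\mathbf x'-a\mathbf e)\|_2^2\le\|\Pi\mathbf x'\|_2^2-2a\,\Re\langle\Pi\mathbf x',\mathbf e\rangle+a^2.$$

Condition on $s$. Then $\mathbb E\|\Pi\mathbf x'\|_2^2=\delta+|s|^2$. Firm nonexpansiveness of $\Pi$ gives

$$\mathbb E\|\Pi\mathbf x'-\Pi\mathbf x\|_2^2\le\mathbb E\,\Re\langle\alpha\mathbf h',\Pi\mathbf x'\rangle=\frac{|\alpha|^2}{1+|\alpha|^2}\,\mathbb E\|\Pi\mathbf x'\|_2^2=|s|^2.$$

The Poincaré inequality gives $\mathbb E\|\Pi\mathbf x\|_2\ge\sqrt\delta-1$. Hence $\mathbb E\,\Re\langle\Pi\mathbf x',\mathbf e\rangle\ge\sqrt\delta-1-|s|$. Averaging over $s$, we obtain $\mathbb EY\ge1-9/\sqrt\delta$.

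### E.2. Iterating

While $\delta\ge\sqrt N$, each hyperplane lowers $\delta$ by at least a random amount with conditional mean at least $1-o(1)$ and conditional second moment at most $12$. By Chebyshev's inequality for martingales, $\delta<\sqrt N$ after $\lfloor(\kappa-\gamma)N\rfloor$ hyperplanes, with probability tending to one.

We finish with Gordon's escape theorem [6]. It states that if the unit vectors of a real cone have Gaussian width $w<\sqrt{\ell-1}$, then $\ell$ independent real Gaussian equations leave only zero in the cone, with probability at least $1-e^{-(\sqrt{\ell-1}-w)^2/2}$. Here $w\le\sqrt{2\delta}=O(N^{1/4})$. The real parts of the remaining $(\gamma-o(1))N$ equations therefore suffice. ∎
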